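# Short-range SPHARMA approximations and separable functional time series on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal spherical autoregressions (SPHAR) of large order are known to approximate every isotropic stationary sphere-cross-time field with summable autocovariances. We ask which fields can still be approximated when all kernels are supported in a small cap, the order and the noise being free. Among purely non-deterministic fields, those that can be approximated in mean square at arbitrarily short range are exactly the separable ones. The same holds for the approximation of positive spectral densities by causal invertible SPHARMA processes. The obstruction is a Bernstein inequality for the cepstrum which does not depend on the order and has an asymptotically sharp constant. We derive it from a theorem of Schottky–Landau type for holomorphic families of entire functions of small exponential type.

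*Keywords:* spherical functional ARMA, compactly supported kernels, separability, cepstrum, entire functions of exponential type

*MSC 2020 subject classifications:* primary 62M15; secondary 60G60, 62M10, 30D15, 32Q45.

## 1 Introduction

Global data in climate science and geophysics are often modelled as time series of isotropic random fields on the sphere. A convenient class of such models is given by the spherical functional autoregressions (SPHAR), whose estimation is studied in [5, 6, 9]. Caponera [4] added a moving-average term and proved that the resulting SPHARMA class is universal: models of large order approximate isotropic stationary fields, both in spectral density and in mean square.

The approximants of [4] are built one multipole at a time, up to a cut-off. Their kernels are polynomials, so in a single time step each point interacts with the whole sphere. Physical interactions are usually local, and compactly supported kernels also lead to sparse computations; for covariance kernels, see [11, 12]. We therefore ask: *which fields can be approximated by causal models whose kernels all vanish beyond a small distance $\delta$?*

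One might expect a high order to make up for a short range. A kernel of arbitrarily small support can match any finite set of eigenvalues, so the only constraint is stability at the remaining multipoles. At order $p$, stability and the classical theorems of Cartwright and Bernstein [2] bound the difference between consecutive eigenvalues of the first autoregressive operator by a multiple of $p\delta$. This says nothing when $p$ is large.

We show that the best bound is $(2+o(1))\delta$ as $\delta\to0$, uniformly over all orders (Theorem 4.2). It follows that only separable fields can be approximated at every range (Theorem 4.4). Universality is restored if the range may grow linearly with the lag, however slowly (Proposition 4.6).

The difficulty is that the sphere imposes stability only at integer multipoles. Theorem 4.1 extends it to all real multipoles, with a loss that does not depend on the order. For functions affine in the time-shift variable, this is essentially Cartwright's theorem. Koosis [13, Chapter VIII] also passes from the integers to the line at small type, but assumes a bound on a logarithmic sum; here no such bound is available.

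The closest results concern holomorphic discs omitting $2n+1$ hyperplanes of $\mathbb P^n$. These are Dufresnoy's theorem [8] and its effective version by Cherry and Eremenko [7], whose constant deteriorates with $n$. Our problem has infinitely many hyperplanes in an infinite-dimensional space. From Eremenko and Sodin [10] we borrow the idea of playing the harmonicity of the omitted forms against a Riesz mass. We combine it with an induction on scales, based on a smooth form of Carleman's formula and on Littlewood's inequality.

**Plan of the paper.** Section 2 recalls the spectral quantities we need, and Section 3 introduces models of short range. Section 4 states the main results. The proofs are given in Section 5.

**Notation.** We write $w=x+iy$. The open disc of centre $w$ and radius $r$ is $D(w,r)$, and $\mathbb D_r=D(0,r)$, $\mathbb D=\mathbb D_1$. Planar Lebesgue measure is $d^2w$. The mean of $f$ over an interval or a disc $E$ is $\langle f\rangle_E$. The norm of $L^2(\mathbb S^2\times\mathbb S^2)$ is $\|\cdot\|_2$. The letters $C,c$ denote positive absolute constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

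## 2 Spectral characteristics

Let $T(\xi,t)$, $(\xi,t)\in\mathbb S^2\times\mathbb Z$, be a real, centred, mean-square continuous, isotropic stationary field. Write $r_t(\xi,\xi')=\mathbb E[T(\xi,t)T(\xi',0)]$. The spherical harmonic coefficients of $T$ are uncorrelated stationary sequences. Their spectral densities $f_\ell$, when they exist, depend only on the multipole $\ell$.

**Condition 2.1.** We consider one of the following assumptions.

(i) Every harmonic coefficient is purely non-deterministic, with one-step prediction error $\sigma_\ell^2>0$.

(ii) $\sum_t\|r_t\|_2<\infty$, and $f_\ell(\lambda)>0$ for all $\ell$ and $\lambda$.

When $\sum_t\|r_t\|_2<\infty$, the $f_\ell$ are continuous. They are the eigenvalues, of multiplicity $2\ell+1$, of the spectral density kernel $f_\lambda=(2\pi)^{-1}\sum_te^{-it\lambda}r_t$. In particular, (ii) implies (i).

Under (i), the Wold decomposition [4, Lemma 5.6] provides an innovation field $Z$. It is a spherical white noise with power spectrum $\sigma^2_\ell$, where $\sum_\ell(2\ell+1)\sigma_\ell^2<\infty$. Moreover,
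$$f_\ell(\lambda)=\frac{\sigma_\ell^2}{2\pi}|\psi_\ell(e^{i\lambda})|^2,$$
where $\psi_\ell\in H^2(\mathbb D)$ is outer, has real coefficients and satisfies $\psi_\ell(0)=1$. The *cepstral coefficients* are defined by
$$\log\psi_\ell(z)=\sum_{j\ge1}c_{\ell;j}z^j. \tag{2.1}$$
Equivalently, $c_{\ell;j}=(2\pi)^{-1}\int_{-\pi}^\pi\log f_\ell(\lambda)\cos(j\lambda)\,d\lambda$.

**Definition 2.2.** The field is *separable* if $r_t=\gamma_t\,r_0$ for a scalar sequence $\gamma_t$.

Under Condition 2.1(i), separability means that the $f_\ell$ are proportional to each other. Equivalently, $c_{\ell;j}$ does not depend on $\ell$.

## 3 Spherical functional ARMA of short range

An isotropic kernel operator has the form $(\Phi f)(\xi)=\int k(\xi\cdot\xi')f(\xi')\,d\xi'$, with $k$ real and continuous. A SPHARMA$(p,q)$ process solves
$$T_t-\sum_{j=1}^p\Phi_jT_{t-j}=Z_t+\sum_{j=1}^q\Theta_jZ_{t-j},$$
where the $\Phi_j,\Theta_j$ are such operators and $Z$ is a spherical white noise. Let $\phi_{\ell;j},\theta_{\ell;j}$ be their eigenvalues at multipole $\ell$, and put
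$$\phi_\ell(z)=1-\sum_j\phi_{\ell;j}z^j,\qquad\theta_\ell(z)=1+\sum_j\theta_{\ell;j}z^j.$$
As in [4], the model is *causal* if no $\phi_\ell$ vanishes on $\overline{\mathbb D}$, and *invertible* if no $\theta_\ell$ does. The cepstrum of a causal invertible model is given by (2.1) with $\psi_\ell=\theta_\ell/\phi_\ell$.

**Definition 3.1.** An isotropic kernel operator has *range* $\delta$ if $k(\cos s)=0$ for $\delta<s\le\pi$. A model has range $\delta$ if all its operators do. The noise is unrestricted.

Ranges add under composition. The following description of the eigenvalues is classical.

**Lemma 3.2.** Let $0<\delta<\pi$. An operator of range $\delta$ has eigenvalues
$$\int_0^\delta\kappa(s)\cos\big((\ell+\tfrac12)s\big)\,ds,\qquad\ell\ge0, \tag{3.1}$$
with $\kappa$ continuous. Every real even $\kappa\in C_c^\infty(-\delta,\delta)$ occurs in this way.

Given a smooth even probability density $\beta$ supported in $(-\eta,\eta)$, set
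$$b_\ell=\int\beta(s)\cos\big((\ell+\tfrac12)s\big)\,ds. \tag{3.2}$$
Then $|b_\ell|<1$, and $b_\ell\to1$ as $\eta\to0$. By Lemma 3.2, the $b_\ell$ are the eigenvalues of an operator of range $\eta$. Likewise, $b_\ell\cos((\ell+\frac12)s)$ corresponds to range $s+\eta$, when $0\le s<\pi-\eta$.

**Example 3.3 (SPHAR(2)).** For $\eta\le s<1$, the polynomials
$$\phi_\ell(z)=1-2b_\ell\cos\big((\ell+\tfrac12)s\big)z+b_\ell^2z^2$$
define a causal model of range $s+\eta$. As $\eta\to0$, we have $c_{\ell-1;1}-c_{\ell;1}\to4\sin(s/2)\sin(\ell s)$. This limit is at least $2\sin s$ if $|\ell s-\pi/2|\le s/2$.

**Example 3.4 (Beyond the hemisphere).** The numbers $e_\ell=\sqrt2\cos((\ell+\frac12)\frac\pi2)$ equal $\pm1$. Hence $\phi_\ell(z)=(1-e_\ell b_\ell z)^p$ defines a causal model of range $\pi/2+p\eta$. Here $c_{0;1}-c_{1;1}\to2p$ as $\eta\to0$.

## 4 Main results

### 4.1 A Bernstein inequality that does not depend on the order

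**Theorem 4.1.** For every $\rho\in(0,1)$ there exists $\delta_0(\rho)>0$ with the following property. Let $0<\delta\le\delta_0(\rho)$, and let $F$ be holomorphic on $\mathbb C\times\mathbb D$, with
$$F(w,0)\equiv1,\qquad M:=\sup_{w,z}|F(w,z)|e^{-\delta|y|}<\infty,\qquad F\neq0\ \text{ on }\mathbb Z\times\mathbb D. \tag{4.1}$$
Then $F$ has no zeros on $\mathbb R\times\mathbb D_\rho$.

The point is that $\delta_0$ does not depend on $M$.

**Theorem 4.2.** Consider a causal invertible SPHARMA$(p,q)$ model, with $p$ and $q$ arbitrary. Suppose that the $\Phi_j$ have range $\delta_1\le\delta_0(\rho)$ and the $\Theta_j$ have range $\delta_2\le\delta_0(\rho)$; if $q=0$, take $\delta_2=0$. Then, for all $\ell,\ell'\ge0$,
$$\frac1{2\pi}\int_{-\pi}^\pi\big|\arg\psi_\ell(\rho e^{i\lambda})-\arg\psi_{\ell'}(\rho e^{i\lambda})\big|\,d\lambda\le(\delta_1+\delta_2)|\ell-\ell'|, \tag{4.2}$$
where the arguments vanish at $z=0$. In particular,
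$$|c_{\ell;j}-c_{\ell';j}|\le2\rho^{-j}(\delta_1+\delta_2)|\ell-\ell'|,\qquad j\ge1. \tag{4.3}$$

**Remark 4.3.** By (4.3) and Example 3.3, the supremum of $|c_{\ell+1;1}-c_{\ell;1}|$ over all $\ell$ and all causal SPHAR models of range $\delta$ is $(2+o(1))\delta$ as $\delta\to0$. Thus order two is already asymptotically extremal. The same asymptotic value holds for each fixed $j$, as one sees by replacing $z$ with $z^j$. By Example 3.4, the supremum is infinite for $\delta>\pi/2$.

### 4.2 The approximable fields

**Theorem 4.4.** Under Condition 2.1(i), the following statements are equivalent.

(a) $T$ is separable.

(b) For all $\delta,\epsilon>0$ there are $p$ and operators $\Phi_1,\dots,\Phi_p$, defining a causal model of range $\delta$, such that
$$\mathbb E\Big|T(\xi,t)-\sum_{j=1}^p\big(\Phi_jT(\cdot,t-j)\big)(\xi)-Z(\xi,t)\Big|^2\le\epsilon,$$
where $Z$ is the innovation field of $T$.

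Under Condition 2.1(ii), they are also equivalent to the following.

(c) For all $\delta,\epsilon>0$ there is a causal invertible SPHARMA process of range $\delta$ whose spectral density kernel satisfies $\sup_\lambda\|\tilde f_\lambda-f_\lambda\|_2\le\epsilon$.

More precisely, suppose that $\delta\le\delta_0(\rho)$ and $4\delta|\ell-\ell'|<\rho^j|c_{\ell;j}-c_{\ell';j}|$ for some $\rho,\ell,\ell',j$. Then, under the respective conditions, the errors in (b) and (c) are bounded away from zero over all orders.

**Example 4.5.** Let $T$ be the SPHAR(1) process with $\Phi f=(8\pi)^{-1}\int f$, driven by a noise with positive power spectrum. Then $c_{0;1}=1/2$ and $c_{1;1}=0$. So $T$ cannot be approximated, in either sense, at any range $\delta<\min\{\delta_0(1/2),1/16\}$.

Both stability and a common range for all lags are needed for this obstruction. Supports that widen with the lag are familiar in distributed control [1].

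**Proposition 4.6.** Suppose that $\sum_t\|r_t\|_2<\infty$, and let $\delta,\epsilon>0$. The bound $\sup_\lambda\|\tilde f_\lambda-f_\lambda\|_2\le\epsilon$ is achieved by each of the following:

(i) a moving average of range $\delta$, not necessarily invertible;

(ii) a causal SPHAR process in which $\Phi_j$ has range $j\delta$.

**Remark 4.7.** We do not determine the largest admissible $\delta_0$. Example 3.4 shows that (4.3) cannot extend beyond $\pi/2$. We leave open whether a bound independent of the order holds for every $\delta<\pi/2$, and whether causal models of some fixed range $\delta<\pi$ are universal.

## 5 Proofs

*Proof of Lemma 3.2.* The $\ell$-th eigenvalue is $2\pi\int_0^\delta k(\cos v)P_\ell(\cos v)\sin v\,dv$. The Mehler–Dirichlet formula [15] reads
$$P_\ell(\cos v)=\frac{\sqrt2}{\pi}\int_0^v\frac{\cos((\ell+\frac12)s)}{\sqrt{\cos s-\cos v}}\,ds.$$
It gives (3.1) with $\kappa(s)=2\sqrt2\int_{-1}^{\cos s}k(v)(\cos s-v)^{-1/2}dv$.

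Conversely, if $\kappa\in C_c^\infty(-\delta,\delta)$ is even, then $\tilde\kappa=\kappa\circ\arccos$ is $C^1$ on $[-1,1]$ and vanishes on $[-1,\cos\delta]$. Abel's inversion formula gives the required kernel,
$$k(v)=\frac1{2\sqrt2\,\pi}\int_{-1}^v\tilde\kappa'(u)(v-u)^{-1/2}\,du.\qquad\square$$

### Preliminaries for Theorem 4.1

We follow the zeros of $F(\cdot,z)$ as $z$ moves. Since they avoid the integers, they can cross the real axis often only where they are crowded (Lemma 5.2). Crowding requires much more motion than it yields in crossings (Lemmas 5.3–5.5). As a result, an averaged exponential type almost decreases when we pass to smaller scales, provided the zeros are sparse at the larger ones (Lemma 5.6). Lemma 5.7 enforces this sparsity by composing with a self-map of the disc, at a cost paid by the same averaged type.

Let $\mathcal F$ be the class of functions that satisfy (4.1) and have no zeros on $\mathbb R\times\mathbb D_{1/2}$. A *self-map* is a holomorphic $\omega:\mathbb D\to\mathbb D$ with $\omega(0)=0$. By Schwarz's lemma, $\mathcal F$ is closed under $F\mapsto F\circ\omega$, where $(F\circ\omega)(w,z)=F(w,\omega(z))$. In Lemmas 5.1–5.7 we assume $F\in\mathcal F$.

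Let $z_k(w)$ be the zeros of $F(w,\cdot)$, and let $\mathfrak n_z$ be the counting measure of the zeros of $F(\cdot,z)$, always with multiplicity. Neither function vanishes identically, by (4.1). By Jensen's formula,
$$N_r(w):=\frac1{2\pi}\int_{-\pi}^\pi\log|F(w,re^{i\lambda})|\,d\lambda=\sum_k\log^+\frac r{|z_k(w)|}.$$
This function is continuous and subharmonic. It satisfies $0\le N_r\le\log M+\delta|y|$ and $\Delta N_r=\int_{-\pi}^{\pi}\mathfrak n_{re^{i\lambda}}\,d\lambda$.

For $r\le1/2$ it vanishes on $\mathbb R$, so $N_r\le\delta|y|$ by the Phragmén–Lindelöf principle. Jensen's formula on $D(x,eL)$ then gives
$$\int_{-\pi}^\pi\mathfrak n_{re^{i\lambda}}(D(x,L))\,d\lambda\le C\delta L,\qquad r\le\tfrac12,\ x\in\mathbb R,\ L>0. \tag{5.1}$$

Consider the probability measure $d\mu_0=(2\pi)^{-1}(1-|z|^2)^{-1/2}d^2z$. Put $g(z)=\log(1/|z|)$ and $\Psi(v)=\int_0^v(1-e^{-2s})^{1/2}ds$. Averaging over $r$, we obtain
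$$N(w):=\int\log|F(w,z)|\,d\mu_0(z)=\sum_k\Psi\big(g(z_k(w))\big),\qquad\Delta N=2\pi\int\mathfrak n_z\,d\mu_0(z). \tag{5.2}$$
Again $N$ is continuous and subharmonic, with $0\le N\le\log M+\delta|y|$. Hence $\Delta N(D(0,R))=O(R)$ as $R\to\infty$.

Equip $\mathbb D$ with the hyperbolic metric $2|dz|/(1-|z|^2)$. Let $\mathsf h$ be its area measure and $B_s(a)$ the hyperbolic disc of centre $a$ and radius $s$. Note that $B_1(0)\subset\mathbb D_{1/2}$. Define a function and a measure on $\mathbb C$ by
$$m_{a,s}(w)=\#\{k:z_k(w)\in B_s(a)\},\qquad o_{a,s}=\int_{B_s(a)}\mathfrak n_z\,d\mathsf h(z).$$
By (5.2), for $s\le7$,
$$m_{a,s}\le C_aN,\qquad o_{a,s}\le C_a\Delta N, \tag{5.3}$$
with $C_a$ locally bounded in $a$ and independent of $F$.

Finally, $W$ always denotes a closed real interval with integer endpoints and length $|W|\ge1$. Its centre is $x_W$, and $D_k(W)=D(x_W,k|W|)$.

**Lemma 5.1.** Let $a\in\mathbb D$ and $s\in\{1,\dots,6\}$.

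(i) There is a continuous function $A$ with $m_{a,s}\le A\le m_{a,s+1}$ and $\sqrt A\in W^{1,2}_{\rm loc}(\mathbb C)$, such that, as measures,
$$|\nabla\sqrt A|^2\,d^2w+|\Delta A|\le C\,o_{a,s+1}.$$

(ii) For real $\chi\in C_c^\infty(\mathbb C)$, the function $S(z)=(\int\chi^2d\mathfrak n_z)^{1/2}$ lies in $W^{1,2}_{\rm loc}(\mathbb D)$, and
$$\int_{B_s(a)}|\nabla S|^2\,d^2z\le\int|\nabla\chi|^2m_{a,s}\,d^2w.$$

*Proof.* Neither $w$ nor $z$ is constant on a component of the curve $\{F=0\}$. Changing variables on this curve gives, for Borel $H\ge0$,
$$\int\sum_kH(w,z_k(w))\,|z_k'(w)|^2\,d^2w=\iint H(w,z)\,d\mathfrak n_z(w)\,d^2z. \tag{5.4}$$

For (i), let $\chi$ be a Möbius translate of a fixed smooth cut-off, with $0\le\chi\le1$, equal to $1$ on $B_s(a)$ and compactly supported in $B_{s+1}(a)$. By conformal invariance, $(|\nabla\chi|^2+|\Delta\chi^2|)\,d^2z\le C\,d\mathsf h$. Put $A(w)=\sum_k\chi(z_k(w))^2$, which is continuous by Hurwitz's theorem.

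Outside a locally finite set of points $w$, the relevant zeros are locally holomorphic in $w$. There $\sqrt A$ is locally Lipschitz, and
$$|\nabla\sqrt A|^2\le\sum_k|\nabla\chi(z_k)|^2|z_k'|^2.$$
Now apply (5.4), noting that isolated points are removable for continuous $W^{1,2}$ functions. Moreover, $2\pi A=\int\log|F|\,\Delta\chi^2\,d^2z$, so $\Delta A=\int\mathfrak n_z\,\Delta\chi^2\,d^2z$. This proves (i).

Part (ii) is the same gradient estimate with $w$ and $z$ interchanged. $\square$

Applying the Poincaré and trace inequalities to $\sqrt A$ on $D_k(W)$, we get
$$\Big|\langle A\rangle_W^{1/2}-\langle A\rangle_{D_k(W)}^{1/2}\Big|^2\le C\,o_{a,s+1}(D_3(W)),\qquad k=1,3. \tag{5.5}$$

The next lemma is where the absence of zeros at the integers is exploited.

**Lemma 5.2.** There is an absolute constant $\tau_0\in(0,1)$ such that, if $0<\tau\le\tau_0$ and $o_{a,6}(D_3(W))\le\tau|W|$, then
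$$\mathfrak n_a(D_1(W))\le C\sqrt\tau\,\big(|W|+\langle m_{a,5}\rangle_{D_3(W)}\big), \tag{5.6}$$
$$\int_Wm_{a,1}\,dx\le C\sqrt\tau\,\Big(|W|^2+\int_Wm_{a,6}\,dx\Big). \tag{5.7}$$

*Proof.* Write $L=|W|$ and $\bar m=\langle m_{a,5}\rangle_{D_3(W)}$. For an integer $n\in W$, set
$$I_n(z)=\big\langle\log|F(\cdot,z)|\big\rangle_{D(n,2L)}-\log|F(n,z)|=\int\gamma\Big(\frac{|w-n|}{2L}\Big)\,d\mathfrak n_z(w).$$
Here $\gamma(v)=\log(1/v)-(1-v^2)/2>0$ for $0<v<1$, and $\gamma(v)=0$ for $v\ge1$. Since $\log|F(n,\cdot)|$ is harmonic, $I_n$ is nonnegative and subharmonic, with
$$\Delta I_n(B_s(a))=2\pi\langle m_{a,s}\rangle_{D(n,2L)}.$$

For every $w$, comparison with an integral gives $\sum_n\min\{\gamma(|w-n|/2L),L\}\le CL$. As $\min\{\cdot,L\}$ is subadditive,
$$\sum_{n\in W}\min\{I_n(z),L\}\le CL\,\mathfrak n_z(D_3(W)).$$
Hence some $n\in W$ satisfies $\int_{B_6(a)}\min\{I_n,L\}\,d\mathsf h\le C\tau L$. For this $n$, the set $E=\{z\in B_4(a):I_n(z)>\sqrt\tau L\}$ has $\mathsf h(E)\le C\sqrt\tau\le1$, if $\tau_0$ is small.

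On $B_5(a)$, write $I_n=H-U$, where $H\ge0$ is harmonic and $U\ge0$ is the Green potential of the Riesz measure. Then $\int_{B_4(a)}U\,d\mathsf h\le C\bar m$, so $U\le C\bar m$ at some point of $B_4(a)\setminus E$. At that point $H\le L+C\bar m$. Harnack's inequality gives $I_n\le C(L+\bar m)$ on $B_4(a)$. Splitting this disc into $E$ and its complement, we obtain
$$\int_{B_4(a)}I_n\,d\mathsf h\le C\sqrt\tau\,(L+\bar m).$$

Up to a constant, this integral bounds $I_n(a)$, by the submean inequality. It also bounds $\Delta I_n(B_2(a))$, by integration against a cut-off. Since $D_1(W)\subset D(n,3L/2)$, it follows that
$$\mathfrak n_a(D_1(W))+\langle m_{a,2}\rangle_{D_1(W)}\le C\sqrt\tau\,(L+\bar m).$$
This contains (5.6). Finally, (5.5) with $(s,k)=(1,1)$ and $(5,3)$ gives
$$\langle m_{a,1}\rangle_W\le2\langle m_{a,2}\rangle_{D_1(W)}+C\tau L,\qquad\bar m\le2\langle m_{a,6}\rangle_W+C\tau L,$$
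and (5.7) follows. $\square$

Let $\varrho(a)$ be the hyperbolic distance from $0$ to $a$. For integers $0\le i\le\varrho(a)$, let $a_i$ be the point of the segment $[0,a]$ at distance $i$ from $a$.

**Lemma 5.3.** For all $a$ and $W$,
$$o_{a,6}(D_3(W))^{1/2}\le C(\delta|W|)^{1/2}+C\sum_{0\le i\le\varrho(a)}\langle m_{a_i,6}\rangle_{D_4(W)}^{1/2}.$$

*Proof.* In Lemma 5.1(ii), take $0\le\chi\le1$ equal to $1$ on $D_3(W)$, supported in $D_4(W)$, and with $|\nabla\chi|\le C/|W|$. Then
$$E_i:=\|\nabla S\|_{L^2(B_6(a_i))}\le C\langle m_{a_i,6}\rangle^{1/2}_{D_4(W)}.$$
Let $\bar S(b)$ be the $\mathsf h$-mean of $S$ on $B_1(b)$. By conformal invariance, the Poincaré inequality holds on the discs $B_6(a_i)$ with a uniform constant. It gives
$$o_{a,6}(D_3(W))^{1/2}\le\|S\|_{L^2(B_6(a),\mathsf h)}\le C\bar S(a)+CE_0.$$
It also gives $|\bar S(a_i)-\bar S(b)|\le CE_i$ whenever $b$ is within distance $1$ of $a_i$. Apply this with $b=a_{i+1}$, and with $b=0$ for the last index. Finally, $\bar S(0)^2\le C\delta|W|$ by (5.1). $\square$

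With $dx$ denoting Lebesgue measure on the real axis, define
$$V_W(w)=\Big(1+\frac{|x-x_W|+|y|}{|W|}\Big)^{-6},\qquad d\nu_a=m_{a,7}\,dx+|y|\,do_{a,7},\qquad d\nu=N\,dx+|y|\,d\Delta N.$$

**Lemma 5.4.** For all $a$ and $W$,
$$|W|\,\langle m_{a,6}\rangle_{D_4(W)}\le C\int V_W\,d\nu_a.$$

*Proof.* Take $A$ from Lemma 5.1(i) with $s=6$, and write $V=V_W$. Integrate by parts on the half-plane $y>0$, using $V\nabla y=\nabla(yV)-y\nabla V$:
$$\int A|\partial_yV|\,d^2w=\int_{\mathbb R}AV\,dx-\int yV\,d\Delta A-\int y\,\nabla V\cdot\nabla A\,d^2w.$$
All integrals converge and there is no contribution from infinity, by (5.3) and the growth bounds on $N$ and $\Delta N$.

We have $|\nabla V|=\sqrt2|\partial_yV|$, $y|\partial_yV|\le6V$ and $|\nabla A|=2\sqrt A\,|\nabla\sqrt A|$. So the last integral is at most
$$\frac12\int A|\partial_yV|\,d^2w+C\int yV|\nabla\sqrt A|^2\,d^2w$$
in absolute value. Lemma 5.1(i) now yields $\int A|\partial_yV|\,d^2w\le C\int V\,d\nu_a$. The lower half-plane is symmetric. It remains to note that $|\partial_yV|\ge c/|W|$ almost everywhere on $D_4(W)$. $\square$

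**Lemma 5.5.** There are absolute constants $\epsilon_0,c_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $\delta\le c_0\epsilon$. Let $R\ge2$ be a power of two, and put $Q=[-R/2,R/2]$. If $\mathfrak n_z(D(0,3R))\le c_0\epsilon R$ for all $z\in\mathbb D$, then
$$\int_QN\,dx\le CR+C\epsilon\int V_Q\,d\nu.$$

*Proof.* In hyperbolic polar coordinates $(\varrho,\lambda)$, consider the finite measure $d\mu_1=e^{-\varrho/2}d\varrho\,d\lambda$. For $1\le s\le7$, the disc $B_s(z)$ has radial extent $\asymp1$ and angular extent $\asymp e^{-\varrho(z)}$. Hence
$$\mu_1(B_s(z))\asymp(1-|z|^2)^{3/2}.$$
For $|z|\ge1/2$ this is comparable to $\Psi(g(z))$. Also, $(1-|z|^2)^{3/2}d\mathsf h\asymp d\mu_0$. Since $|z_k(x)|\ge1/2$ for real $x$, Fubini's theorem and (5.2) give
$$\int m_{a,s}(x)\,d\mu_1(a)\asymp N(x),\qquad\int\nu_a\,d\mu_1(a)\le C\nu. \tag{5.8}$$

*Step 1: reduction to crowded intervals.* Fix $a$. For a dyadic subinterval $W$ of $Q$ with $|W|\ge1$, put $d(W)=o_{a,6}(D_3(W))/|W|$. If $c_0$ is small, then $d(Q)\le\epsilon$. If $W'$ is a half of $W$, then $D_3(W')\subset D_3(W)$, and so $d(W')\le2d(W)$.

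For $v\ge\epsilon$, let $\mathcal W_v$ be the family of maximal dyadic intervals with $d(W)>v$. They have disjoint interiors and satisfy $d(W)\le2v$. Put
$$\Sigma(a)=\sum_{W\in\mathcal W_\epsilon}|W|^2.$$

Let $\epsilon\le\tau\le\tau_0/2$. Each $W\in\mathcal W_\tau$ lies in some $W^*\in\mathcal W_\epsilon$. For fixed $W^*$, apply Vitali's covering lemma to the corresponding discs $D_3(W)$, all of which lie in $D_3(W^*)$. It gives
$$\sum_{W\in\mathcal W_\tau,\ W\subset W^*}|W|\le\frac C\tau\,o_{a,6}(D_3(W^*))\le\frac{C\epsilon}\tau|W^*|.$$
Squaring and summing over $W^*$, we get $\sum_{W\in\mathcal W_\tau}|W|^2\le C(\epsilon/\tau)^2\Sigma(a)$.

The part of $Q$ not covered by $\mathcal W_\tau$ consists of unit intervals with $d\le\tau$. Apply (5.7) to these and to the intervals of $\mathcal W_\tau$:
$$\int_Qm_{a,1}\,dx\le C\sqrt\tau\int_Qm_{a,6}\,dx+CR+C(\epsilon/\tau)^2\Sigma(a).$$
Integrate against $\mu_1$ and use (5.8). Fix an absolute $\tau$ so small that the first term on the right is absorbed, and take $\epsilon_0=\tau$. Then
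$$\int_QN\,dx\le CR+C\epsilon^2\int\Sigma\,d\mu_1. \tag{5.9}$$

*Step 2: the cost of crowding.* Let $W\in\mathcal W_\epsilon$. If $c_0$ is small, Lemma 5.3 provides an index $i\le\varrho(a)$ with
$$\langle m_{a_i,6}\rangle_{D_4(W)}\ge c\epsilon(i+1)^{-4}|W|.$$
By Lemma 5.4,
$$\int V_W\,d\nu_{a_i}\ge\kappa_i|W|^2,\qquad\text{where }\kappa_i=c\epsilon(i+1)^{-4}. \tag{5.10}$$
Put $\Lambda(b)=\int V_Q\,d\nu_b$. We claim that, for each $i$, the intervals of $\mathcal W_\epsilon$ satisfying (5.10) have
$$\sum|W|^2\le C\Lambda(a_i)/\kappa_i. \tag{5.11}$$

For $|w|>2R$ we have $V_W(w)\le C_1(|W|/R)^2V_Q(w)$, with $C_1$ absolute. If $\kappa_iR^2\le2C_1\Lambda(a_i)$, then (5.11) follows from $\sum|W|^2\le R^2$.

Otherwise, let $\nu'$ be the restriction of $\nu_{a_i}$ to $|w|\le2R$. Then $\nu'(\mathbb C)\le C\Lambda(a_i)$ and $\int V_W\,d\nu'\ge\kappa_i|W|^2/2$. Since
$$V_W\le C\sum_{j\ge0}2^{-6j}\mathbf 1_{D_{2^j}(W)},$$
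each $W$ lies in a disc, of some radius $r=2^j|W|$, whose $\nu'$-measure is at least $c\kappa_ir^2$. Vitali's lemma selects disjoint discs among these, with radii $r_k$, whose triples cover all our intervals. The intervals inside the $k$-th triple have total length at most $6r_k$. Hence
$$\sum|W|^2\le36\sum_kr_k^2\le C\nu'(\mathbb C)/\kappa_i,$$
which proves (5.11).

*Step 3: summation.* By the definition of $\mu_1$,
$$\int_{\varrho(a)\ge i}\Lambda(a_i)\,d\mu_1(a)=e^{-i/2}\int\Lambda\,d\mu_1.$$
Thus (5.11) and (5.8) give
$$\int\Sigma\,d\mu_1\le\frac C\epsilon\sum_{i\ge0}(i+1)^4e^{-i/2}\int\Lambda\,d\mu_1\le\frac C\epsilon\int V_Q\,d\nu.$$
Inserting this in (5.9) completes the proof. $\square$

The averaged type of $F$ at scale $X$ is
$$J_X(F)=\int N\,\Pi_X\,d^2w,\qquad\Pi_X(w)=\frac{4X}{(x^2+(X+|y|)^2)^2}.$$
Since $\int\Pi_X\,d^2w=2\pi/X$ and $\int|y|\Pi_X\,d^2w=2\pi$, we have
$$0\le J_X(F)\le2\pi\delta+2\pi X^{-1}\log M. \tag{5.12}$$

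**Lemma 5.6.** There is an absolute constant $\epsilon_1>0$ with the following property. Let $\delta\le\epsilon_1$, and let $X\ge2$ be a power of two. Suppose that
$$\sup_{z\in\mathbb D}\mathfrak n_z(D(0,R))\le\epsilon_1R \tag{5.13}$$
for every power of two $R\ge X$. Then $J_{X/2}(F)\le J_X(F)+C/X$.

*Proof.* Put
$$\Gamma_Y=\frac{|y|}{x^2+(Y+|y|)^2},\qquad q_Y=\frac{Y(Y+|y|)}{(x^2+(Y+|y|)^2)^2}.$$
In the sense of distributions, $\Delta\Gamma_Y=2(x^2+Y^2)^{-1}dx-\Pi_Y$. Also, $Y\partial_Y\Gamma_Y=-2|y|q_Y$. Therefore $Y\partial_Y\Pi_Y=2\Delta(|y|q_Y)-4q_Y\,dx$, and
$$Y\partial_YJ_Y(F)=2\int|y|q_Y\,d\Delta N-4\int_{\mathbb R}q_YN\,dx. \tag{5.14}$$
The integration by parts is justified by mollifying $N$ and cutting off at infinity, since $N=O(|w|)$ and $|y|q_Y=O(|w|^{-2})$.

Let $Y\in[X/2,X]$. With sums over the powers of two $R\ge X$, and $Q_R=[-R/2,R/2]$, we have
$$q_Y(x)\le C\sum_R\frac{X^2}{R^4}\mathbf 1_{Q_R}(x),\qquad\sum_R\frac{X^2}{R^4}V_{Q_R}(w)\le\frac{CX^2}{(X+|w|)^4}\le Cq_Y(w).$$
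Take $\epsilon_1=c_0\epsilon/4$. Then (5.13) at radius $4R$ allows us to apply Lemma 5.5 to each $Q_R$. Summing,
$$\int_{\mathbb R}q_YN\,dx\le\frac CX+C\epsilon\Big(\int_{\mathbb R}q_YN\,dx+\int|y|q_Y\,d\Delta N\Big).$$
Fix $\epsilon\le\epsilon_0$ so that $C\epsilon\le1/3$ here. Then (5.14) gives $Y\partial_YJ_Y(F)\ge-C/X$, and we integrate over $Y\in[X/2,X]$. $\square$

**Lemma 5.7.** There is an absolute constant $K\ge1$ with the following property. Let $\delta\le1/K$, and let $X\ge2$ be a power of two. Then there is a self-map $\omega$ such that $F\circ\omega$ satisfies (5.13) with $R=X$, and
$$\log\frac1{|\omega'(0)|}+KJ_X(F\circ\omega)\le KJ_X(F). \tag{5.15}$$

*Proof.* We minimize the left side of (5.15) over all self-maps. For fixed $r<1$ and $w$, the value $N_r(w)$ associated with $F\circ\omega$ is continuous under locally uniform convergence of $\omega$. By Fatou's lemma, $J_X(F\circ\omega)$ is lower semicontinuous. A minimizer $\omega$ therefore exists by Montel's theorem, and comparison with the identity gives (5.15). In the rest of the proof, all quantities refer to $G=F\circ\omega$.

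For $|\zeta|=1$ and $h>0$, put
$$\omega_h(z)=z\exp\Big(-h\frac{\zeta+z}{\zeta-z}\Big),\qquad P(z)=\frac{1-|z|^2}{|\zeta-z|^2}.$$
Since $\omega_h'(0)=e^{-h}$, minimality gives
$$J_X(G)-J_X(G\circ\omega_h)\le h/K. \tag{5.16}$$

Fix $z\in\mathbb D\setminus\{0\}$. Littlewood's inequality [14, Chapter 10] states that $\sum_{\omega_h(v)=z}g(v)\le g(z)$, with multiplicities. The function $\Psi$ is increasing and convex with $\Psi(0)=0$, hence superadditive. Therefore
$$\mathcal E_h(z):=\Psi(g(z))-\sum_{\omega_h(v)=z}\Psi(g(v))\ge0.$$

As $h\to0$, Hurwitz's theorem provides a preimage $v_h\to z$. It satisfies $g(v_h)=g(z)-hP(v_h)$, so the values of $g$ at the other preimages sum to at most $hP(v_h)$. Thus
$$\mathcal E_h(z)\ge\Psi(g(z))-\Psi\big(g(z)-hP(v_h)\big)-\Psi\big(hP(v_h)\big).$$
Since $\Psi'(0)=0$, we get $\liminf_{h\to0}\mathcal E_h(z)/h\ge(1-|z|^2)^{1/2}P(z)$. By (5.2), (5.16) and Fatou's lemma,
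$$\int\Pi_X(w)\sum_k\big(1-|z_k(w)|^2\big)^{1/2}P(z_k(w))\,d^2w\le\frac1K.$$

Given $a\in\mathbb D$, choose $\zeta$ with $a=|a|\zeta$, and let $W=[-X/2,X/2]$. On $B_6(a)$ we have $(1-|z|^2)^{1/2}P(z)\ge c(1-|a|)^{-1/2}$. On $D_4(W)$ we have $\Pi_X\ge cX^{-3}$. Hence, for every $a$,
$$\langle m_{a,6}\rangle_{D_4(W)}\le C(1-|a|)^{1/2}X/K.$$
As $\sum_i(1-|a_i|)^{1/4}\le C$ and $\delta\le1/K$, Lemma 5.3 yields $o_{a,6}(D_3(W))\le CX/K$. For a large absolute $K$, (5.6) now gives
$$\mathfrak n_a(D(0,X))\le CK^{-1/2}X\le\epsilon_1X.\qquad\square$$

### Proofs of the main results

*Proof of Theorem 4.1.* We may assume $\rho\ge1/2$. Fix $\rho<\rho_1<\rho_2<1$, depending only on $\rho$. Throughout, $\delta$ is small in terms of $\rho$ alone.

Let $r_0$ be the largest $r\le1$ such that $F$ has no zeros on $\mathbb R\times\mathbb D_r$. Jensen's formula gives $r_0\ge1/M$. Suppose, for a contradiction, that $r_0<\rho$. After replacing $z$ by $r_0z/\rho$, we have $r_0=\rho$, $F\in\mathcal F$ and $\inf_z|F(0,z)|>0$. Jensen's formula in $w$ then gives
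$$\mathfrak n_z(D(0,R))\le e\delta R+O(1),\qquad\text{uniformly in }z.$$

Let $X_0$ be the power of two in $[1/\delta,2/\delta)$. By the last bound and (5.12), there is a power of two $X_1>X_0$, depending on $F$, such that $J_{X_1}(F)\le7\delta$ and (5.13) holds for all $R\ge X_1$.

For $X=X_1,X_1/2,\dots,2X_0$ in turn, compose the current function with the self-map of Lemma 5.7, and then apply Lemma 5.6. The hypothesis of Lemma 5.6 holds at each stage, because (5.13) is preserved by composition with self-maps. Adding the resulting inequalities, we obtain a self-map $\omega$ such that $G=F\circ\omega$ satisfies
$$\log\frac1{|\omega'(0)|}+KJ_{X_0}(G)\le7K\delta+\frac{CK}{X_0}\le C\delta. \tag{5.17}$$
This bound does not involve $M$ or $X_1$.

Let $N$, $m$, $o$ and $\mathfrak n$ now refer to $G$. By (5.17), $\langle N\rangle_{D(0,2X_0)}\le CX_0J_{X_0}(G)\le C$. Subharmonicity gives $0\le N\le C$ on $D(0,X_0)$. Jensen's formula then gives
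$$\Delta N(D(0,4))\le C/\log(X_0/4).$$

Take $W=[0,1]$ and $|a|\le\rho_2$. By (5.3), $m_{a,5}\le C_\rho$ on $D_3(W)$, and $o_{a,6}(D_3(W))\le C_\rho/\log(X_0/4)$. For small $\delta$, (5.6) therefore gives $\mathfrak n_a(D_1(W))<1$. So $G$ has no zeros on $[0,1]\times\mathbb D_{\rho_2}$.

By the theorems of Schwarz and Montel, self-maps with $|\omega'(0)|\to1$ converge, along subsequences, to rotations. Thus (5.17) and Hurwitz's theorem show that $\omega(\mathbb D_{\rho_2})\supset\mathbb D_{\rho_1}$ for small $\delta$. Hence $F$ has no zeros on $[0,1]\times\mathbb D_{\rho_1}$.

The same argument applies to $F(w+n,z)$ for every integer $n$. Therefore $r_0\ge\rho_1>\rho$, a contradiction. $\square$

*Proof of Theorem 4.2.* Replace $\ell$ by $w\in\mathbb C$ in formula (3.1) for the eigenvalues of each $\Phi_j$. This extends $\phi_\ell(z)$ to a function $F(w,z)$ with $F(-1-w,z)=F(w,z)$. Causality thus excludes zeros at all integers, positive and negative, and $F$ satisfies (4.1) with $\delta=\delta_1$. By Theorem 4.1, $F$ has no zeros on $\mathbb R\times\mathbb D_\rho$.

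Let $u=\log|F|$ and $r<\rho$. The function $u(\cdot,z)-\delta_1|y|$ is subharmonic and bounded above in each half-plane. Hence, for $y>0$,
$$\max_\pm u(x\pm iy,z)\le\delta_1y+\frac1\pi\int_{\mathbb R}\frac{y\,u(v,z)}{(x-v)^2+y^2}\,dv.$$
For real $v$, the mean of $u(v,\cdot)$ over $|z|=r$ is zero. Subtract $u(x,z)$ from both sides, average over this circle, divide by $y$ and let $y\to0$. By the Cauchy–Riemann equations, the result is
$$\frac1{2\pi}\int_{-\pi}^\pi|\partial_x\arg F(x,re^{i\lambda})|\,d\lambda=\frac1{2\pi}\int_{-\pi}^\pi|\partial_yu(x,re^{i\lambda})|\,d\lambda\le\delta_1.$$
Integrate between $\ell$ and $\ell'$, and let $r\to\rho$. The same argument applies to $\theta_\ell$, and (4.2) follows. Inequality (4.3) is then a consequence of
$$\rho^jc_{\ell;j}=\frac1\pi\int_{-\pi}^\pi\arg\psi_\ell(\rho e^{i\lambda})\sin(j\lambda)\,d\lambda.\qquad\square$$

*Proof of Theorem 4.4.* The error in (b) and the squared error in (c) are, respectively,
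$$\sum_\ell\frac{2\ell+1}{4\pi}\sigma_\ell^2\,\|\phi_\ell\psi_\ell-1\|_{H^2}^2\qquad\text{and}\qquad\sup_\lambda\sum_\ell(2\ell+1)|\tilde f_\ell(\lambda)-f_\ell(\lambda)|^2. \tag{5.18}$$

Fix $\delta\le\delta_0(\rho)$, and suppose that one of these tends to zero along a sequence of models of range $\delta$. In the first case, $\phi_\ell\to1/\psi_\ell$ locally uniformly in $\mathbb D$, for each $\ell$. In the second, $\log\tilde f_\ell\to\log f_\ell$ uniformly, by Condition 2.1(ii). In both cases the cepstral coefficients of the models converge to those of $T$. By (4.3),
$$\rho^j|c_{\ell;j}-c_{\ell';j}|\le4\delta|\ell-\ell'|.$$
This proves the last assertion of the theorem. Letting $\delta\to0$ shows that each of (b) and (c) implies (a).

Now suppose that $\psi_\ell=\psi$ for all $\ell$. Let $\phi$ minimize $\|\phi\psi\|_{H^2}$ among polynomials of degree at most $p$ with $\phi(0)=1$. This prediction polynomial has real coefficients and no zeros in $\overline{\mathbb D}$ [15, Theorem 11.4.1]. Since $\psi$ is outer,
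$$\|\phi\psi-1\|_{H^2}^2=\|\phi\psi\|^2_{H^2}-1\to0\qquad\text{as }p\to\infty.$$
With $b_\ell$ as in (3.2), the polynomials $\phi_\ell(z)=\phi(b_\ell z)$ define a causal model of range $p\eta$. Choose first $p$ large and then $\eta$ small. Dominated convergence in (5.18) gives (b).

For (c), note that $f_\ell=\sigma_\ell^2f$ with $f$ continuous and even. Such a density is a uniform limit of causal autoregressive densities $s^2|\phi(e^{i\lambda})|^{-2}/2\pi$ [3, Corollary 4.4.2]. Use $\phi_\ell(z)=\phi(b_\ell z)$ with noise spectrum $s^2\sigma_\ell^2$, and conclude in the same way. $\square$

*Proof of Proposition 4.6.* By [4, Theorems 5.1 and 5.2], accuracy $\epsilon/2$ is attained both by a moving average and by a causal autoregression whose noise is confined to multipoles $\ell\le L$, for some $L$.

The Legendre polynomials $P_0,\dots,P_L$ are linearly independent on every interval. Hence an operator of range $\delta$ can have any prescribed real eigenvalues at $\ell\le L$. Replacing each $\Theta_j$ by such an operator leaves the moving average unchanged. This proves (i).

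For (ii), keep the noise of the autoregression. For $\ell\le L$, approximate $\log\phi_\ell$ uniformly on $\overline{\mathbb D}$ by its Taylor polynomial $\sum_{j=1}^J\gamma_{\ell;j}z^j$. Extend each sequence $(\gamma_{\ell;j})_{\ell\le L}$ to the eigenvalues of an operator of range $\delta$.

For $k\ge1$, the $k$-th Taylor coefficient of $\exp(\sum_{j\le J}\gamma_{\ell;j}z^j)$ is a polynomial in the $\gamma_{\ell;j}$, of degree at most $k$ and without constant term. It therefore corresponds to an operator of range $k\delta$.

The $\gamma_{\ell;j}$ are bounded in $\ell$. So these exponentials are bounded away from zero on $\overline{\mathbb D}$, and their Taylor series converge there uniformly in $\ell$ and $z$. Taking $J$ large, and then truncating at a large degree, gives the required causal model. $\square$

## References

[1] B. Bamieh and P. G. Voulgaris. A convex characterization of distributed control problems in spatially invariant systems with communication constraints. *Systems Control Lett.* 54 (2005), 575–583.

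[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*, 2nd ed. Springer, 1991.

[4] A. Caponera. SPHARMA approximations for stationary functional time series on the sphere. *Stat. Inference Stoch. Process.* 24 (2021), 609–634. Numbering refers to the 2020 arXiv version.

[5] A. Caponera, C. Durastanti and A. Vidotto. LASSO estimation for spherical autoregressive processes. *Stochastic Process. Appl.* 137 (2021), 167–199.

[6] A. Caponera and D. Marinucci. Asymptotics for spherical functional autoregressions. *Ann. Statist.* 49 (2021), 346–369.

[7] W. Cherry and A. Eremenko. Landau's theorem for holomorphic curves in projective space and the Kobayashi metric on hyperplane complements. arXiv:math/0607743.

[8] J. Dufresnoy. Théorie nouvelle des familles complexes normales. Applications à l'étude des fonctions algébroïdes. *Ann. Sci. École Norm. Sup.* 61 (1944), 1–44.

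[9] C. Durastanti and A. Vidotto. Ridge regularization for spherical functional autoregressions. arXiv:2612.30812.

[10] A. Eremenko and M. Sodin. The value distribution of meromorphic functions and meromorphic curves from the point of view of potential theory. *St. Petersburg Math. J.* 3 (1992), 109–136.

[11] T. Gneiting. Strictly and non-strictly positive definite functions on spheres. *Bernoulli* 19 (2013), 1327–1349.

[12] W. Huang and H. Zhang. Exact-support counterexamples to Euclidean-to-spherical transfer of positive definiteness in even dimensions. arXiv:2608.25639.

[13] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[14] J. H. Shapiro. *Composition Operators and Classical Function Theory*. Springer, 1993.

[15] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
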